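\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\cB{\mathcal B}\def\cX{\mathcal X}\def\cV{\mathcal V}\def\cN{\mathcal N}\def\cE{\mathcal E}

\begin{document}

\title{The Mean Firing Rate Response Determines the Joint Distribution of Parameters in Tonically Firing Networks of Two-Dimensional Integrate and Fire Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse problem with multiple sources of heterogeneity for noise-free, all-to-all coupled networks of adapting two-dimensional integrate and fire neurons, in the large network limit. The network starts in the asynchronous state, every neuron fires tonically, and the parameters lie in a compact set. Their distribution is otherwise arbitrary, and no moment closure or separation of time scales is used. The synaptic kinetics and reversal potential are known. The only observation is the network averaged firing rate, under arbitrarily weak common stimuli lasting seven periods of the slowest neuron.

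Suppose that adaptation is purely spike triggered, that the voltage nonlinearity, reset and peak are common and known, and that the peak is not below the reversal potential. We prove that the responses to current stimuli determine the joint distribution of the applied current, synaptic conductance, adaptation jump and adaptation time constant. This inversion is H\"older stable, and on a network of $N$ neurons its error decays as a power of $N$. If a weak synaptic stimulus is also available and the conductances are positive, uniqueness holds with no single neuron parameter known: the responses determine the joint distribution of all of them, including the nonlinearity itself. The proofs use an echo that turns the mean firing rate into a Fourier transform of the distribution of single neuron responses.
\end{abstract}

\section{Introduction}

Many recordings from the brain are averages over a large number of cells, and these cells are not alike. Neurons of a single type differ in their drive, their synaptic conductances and their adaptation. Such differences matter at the network level. For example, Nicola and Campbell \cite{NC} found that heterogeneity shrinks the bursting region of a hippocampal network model and changes the criticality of the associated Hopf bifurcation. A model of a specific network thus requires the distribution of its parameters, which is slow to measure one cell at a time.

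Nicola and Campbell proposed to compute this distribution from the activity of the network. Using a mean-field approximation, they converted the steady state distribution of firing rates in a tonically firing network into the distribution of a parameter. They stressed that this needs two strong assumptions: only one parameter is heterogeneous, and all the others are known. Since a distribution of firing rates is one-dimensional, they left the case of several heterogeneous parameters open.

Other authors have studied inference from averaged signals. Ratas and Pyragas \cite{RP} numerically fit the finitely many constants of an exact mean-field model to one macroscopic time series. Yamaguchi and Terada \cite{YT} use the first and second order responses of a network of phase oscillators to recover its distribution of frequencies and its common coupling function. In both cases a single parameter varies across the network. In control theory, Zeng et al.\ \cite{Zeng} connect the observability of linear ensembles with tomography, taking entire output distributions as data. Chen \cite{Chen} studies the recovery of the population density of an ensemble of Bloch equations from integrated outputs. These ensembles have neither coupling nor resets.

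The purpose of this paper is to remove both assumptions of \cite{NC}, working with the spiking network itself. We observe only the mean firing rate, but allow weak time dependent stimuli. We assume throughout that the network is noise-free and initially asynchronous, and that its neurons are adapting, fire tonically and have parameters in a compact set. For spike triggered adaptation, with the remaining parameters known and the spike peak at or above the synaptic reversal potential, current stimuli determine the joint distribution of all four parameters varied in the case study of \cite{NC} (Theorem~\ref{T1}). The error is bounded by a power of the measurement error, with no smoothness assumed of the distribution (Theorem~\ref{T3}). With positive conductances and a synaptic stimulus as well, every single neuron parameter may be heterogeneous and unknown (Theorem~\ref{T2}). For instance, the network may be an unknown mixture of Izhikevich, adaptive exponential and quartic neurons.

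The method is an echo, in the sense of Hahn \cite{Hahn}. Ott et al.\ \cite{Ott} showed that echoes occur in populations of phase oscillators. The use of an echo to encode a distribution of displacements comes from magnetic resonance \cite{ST}, and nonlinear interactions are an established tool in inverse problems for wave equations \cite{KLU}. What we add is that the reset of an adapting neuron always produces an echo at high frequencies, within a few interspike intervals. This echo isolates triples of spikes fired by the same neuron, even though the neurons are coupled and only their average is recorded.

Section 2 introduces the network, its linear response and the echo formula. Section 3.1 reduces the inverse problem to one for a single neuron, which is solved in Sections 3.2 and 3.3. Stability and finite networks are treated in Section 3.4. Section 4 discusses the assumptions, and the longer computations are in the appendices.

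\section{Materials and Methods}

\subsection{Networks of Adapting Integrate and Fire Neurons}

We consider the network of \cite{NC} with a common current stimulus $u$ and a common synaptic stimulus $h$. Each neuron obeys
\begin{equation}\label{model}
\dot v=F(v)-w+I+u(t)+g\,(s(t)+h(t))(e_r-v),\qquad \dot w=a(bv-w).
\end{equation}
When $v$ reaches $v_{peak}$, it is reset to $v_{reset}$ and $w$ increases by $w_{jump}$. If $t_{j,k}$ is the $k$th spike of neuron $j$, then
\[
\dot s=-\frac{s}{\tau_s}+s_{jump}\,r,\qquad r=\frac1N\sum_{j,k}\delta(t-t_{j,k}).
\]
The constants $\tau_s,s_{jump}>0$ and $e_r$ are common and known. The function $F$ is real analytic, with its constant term absorbed into $I$. This covers the Izhikevich, adaptive exponential and quartic models \cite{Touboul}.

A neuron is \emph{tonic at the level} $\bar s$ if, for $s\equiv\bar s$ and $u=h=0$, it has a stable periodic orbit $(\bar v,\bar w)$ with one transversal spike per period $T$. That is,
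\[
\bar v(0)=v_{reset},\qquad \bar v<v_{peak}\ \text{on }[0,T),\qquad \bar v(T)=v_{peak},\qquad p:=\bar v'(T)>0,
\]
and the map taking $w$ after one spike to $w$ after the next has derivative $\lambda\in(-1,1)$ at its fixed point $\bar w(0)$. Let $T_w$ be the derivative of the interspike interval with respect to the initial value of $w$. The neuron is \emph{adapting} if
\begin{equation}\label{adapt}
a>0,\qquad w_{jump}+b(v_{peak}-v_{reset})>0,\qquad T_w>0 .
\end{equation}

The numerical studies of \cite{NC} take $b=0$. In that case $T_w>0$ automatically, so \eqref{adapt} says only that $a,w_{jump}>0$. The orbit is then unique, because $\bar w(0)(1-e^{-aT})=w_{jump}$ and $T$ increases with $\bar w(0)$. In general we regard the choice of orbit as part of the neuron, and write
\[
\beta=(F,I,g,a,b,v_{reset},v_{peak},w_{jump},\bar w(0)),
\]
where $F$ carries the topology of $C^2$ convergence on compact intervals.

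\subsection{The Large Network Limit}

By a \emph{network} we mean a level $\bar s$ and a probability measure $\mu$ on a compact set $\cB$ of adapting neurons, tonic at that level, such that $\bar s=\tau_ss_{jump}\int d\mu/T$. For $t\le0$ the neurons lie on their orbits with uniformly distributed phases. We do not assume that this asynchronous state is stable.

Let $[T_{min},T_{max}]$ contain the periods of all neurons under consideration, and put $\Lambda=7T_{max}$. Stimuli act on $[0,\Lambda]$, and $\|\cdot\|$ is the supremum norm there. We write
\[
q(t)=\int_0^tu,\qquad z=s-\bar s+h,\qquad E(t)=s_{jump}e^{-t/\tau_s}\mathbf 1_{t\ge0}.
\]
Constants $C$, and those in $O(\cdot)$, are uniform over compact sets of neurons and levels. They do not otherwise depend on $\mu$.

Without stimulation, a neuron fires at times $\sigma+T\mathbb Z$, which we call its \emph{scheduled} times. Let $\Phi_\beta(\sigma)$ be the time at which the spike scheduled for $\sigma$ occurs under the inputs $u$ and $z$. The large network is described by
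\begin{equation}\label{net}
\int\varphi\,dr=\iint\varphi(\Phi_\beta(\sigma))\,\frac{d\sigma\,d\mu(\beta)}{T},\qquad s=E*r,
\end{equation}
for test functions $\varphi$. This is the population density equation written along its characteristics. Knowledge of the mean firing rate $r$, including its value before the stimulus, is equivalent to knowledge of $s$. We call $s|_{[0,\Lambda]}$ the \emph{response}. The following lemma is proved in Appendix B.

\begin{lemma}\label{Lnet}
For small $\|u\|$ and $\|h\|$, equation \eqref{net} has a unique solution near $\bar s$, and
\[
\|s-\bar s\|\le C(\|q\|+\|h\|).
\]
Let $s_N$ be the response of $N$ neurons drawn independently from $\mu$, started on their orbits with independent uniform phases and with $s_N(0)=\bar s$. Then, for $0<\delta\le1$,
\[
\mathbb P\big(\|s_N-s\|_{L^1(0,\Lambda)}>\delta\big)\le C/(N\delta^2).
\]
\end{lemma}

\subsection{Linear Response}

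For $j\ge1$ and $0\le t\le T$, let $(Z_j,Y_j)(t)$ be minus the gradient, at the state $(\bar v,\bar w)(t)$, of the time until the $j$th following spike. With $A(t)=F'(\bar v(t))-g\bar s$, these satisfy the adjoint equations
\begin{equation}\label{adj}
Z_j'=-AZ_j-abY_j,\qquad Y_j'=Z_j+aY_j,
\end{equation}
and
\begin{equation}\label{bc}
Z_j\bar v'+Y_j\bar w'=1,\qquad Y_1(T)=0,\qquad Y_{j+1}(T)=Y_j(0).
\end{equation}
The first identity says that the time until a spike decreases at unit rate. The others say that a change in $w$ at the peak leaves the present spike fixed and passes through the reset.

Define kernels, equal to zero for negative arguments, by
\[
K(jT-t)=Z_j(t),\qquad L(jT-t)=g(e_r-\bar v(t))Z_j(t),\qquad 0<t<T .
\]
To first order in the inputs, $\Phi(\sigma)-\sigma=-(K*u+L*z)(\sigma)$. The kernel $K$ can jump at multiples of $T$. Put
\[
J_j=K(jT^+)-K(jT^-),\qquad B_k=J_k(2J_k-J_{2k}),
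\]
so that $J_0=1/p$. The number $B_k$ will be the strength of an echo. The next lemma shows that no adapting neuron escapes detection. Its proof uses the usual linear recursion for interspike intervals, as in \cite{SL}.

\begin{lemma}\label{Ljump}
For an adapting tonic neuron, the discontinuities of $K$ in $(0,3T]$ generate the group $T\mathbb Z$, and at least one of $B_1,B_2,B_3$ is nonzero.
\end{lemma}

\begin{proof}
For $j\ge1$ we have $J_j=Z_{j+1}(T)-Z_j(0)$, so \eqref{bc} gives
\[
pJ_j=(Z_j,Y_j)(0)\cdot X,\qquad X=\big(\bar v'(0)-p,\ \bar w'(0)-\bar w'(T)\big).
\]
The second component of $X$ is $-a(w_{jump}+b(v_{peak}-v_{reset}))\ne0$. Thus $-pJ_j$ is the first order delay of the $j$th spike caused by a nonzero displacement $X$ just after a reset. If $\omega_j$ is the change in $w$ after that spike, then $-p(J_{j+1}-J_j)=T_w\omega_j$ and $\omega_{j+1}=\lambda\omega_j$. Hence
\[
J_{j+1}-J_j=\lambda^{j-1}(J_2-J_1).
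\]
If $J_1=J_2=0$, then $\omega_1=0$ and the first spike is not delayed. The solution of the variational equation then vanishes at $T$, contradicting $X\ne0$. So either $J_1\neq0$, or $J_1=0$ and both $J_2$ and $J_3=(1+\lambda)J_2$ are nonzero. This proves the first claim.

Suppose $B_1=B_2=B_3=0$. If $J_1\ne0$, then $J_2=2J_1$ and $J_4=2J_2$. This gives $\lambda+\lambda^2=2$, which is impossible for $|\lambda|<1$. If $J_1=0$, then $J_4=2J_2$ and $J_6=2J_3$. These give $\lambda+\lambda^2=1$ and $\lambda^2(1+\lambda+\lambda^2)=1+\lambda$, so $2\lambda^2=1+\lambda$. Neither root, $1$ or $-1/2$, satisfies $\lambda+\lambda^2=1$.
\end{proof}

We now include the coupling. A \emph{probe} is a pair $(f,h_0)$ of smooth real functions vanishing for $t\le0$. Put $\bar K=\int K_\beta\,d\mu/T$ and $\bar L=\int L_\beta\,d\mu/T$, and let $E'=s_{jump}\delta_0-E/\tau_s$ be the distributional derivative of $E$. Define
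\begin{equation}\label{lin}
z_0=h_0+E'*(\bar K*f+\bar L*z_0),\qquad S_\beta=-K_\beta*f-L_\beta*z_0 .
\end{equation}
The first equation is a Volterra equation with bounded kernel. Its unique solution is smooth and vanishes for $t\le0$. Under the stimulus $\eta(f,h_0)$, the first order synaptic input is $\eta z_0$, and the spike scheduled for $\sigma$ moves by $\eta S_\beta(\sigma)$.

When $h_0=0$ we have $z_0=\chi*f$, where the bounded function $\chi$ solves $\chi=E'*\bar K+E'*\bar L*\chi$. In this case
\begin{equation}\label{H}
S_\beta=-H_\beta*f,\qquad H_\beta=K_\beta+L_\beta*\chi,\qquad \chi(0^+)=s_{jump}\int\frac{d\mu}{pT}>0 .
\end{equation}

\subsection{The Echo Formula}

Fix $\rho=T_{min}/5$ and $t_*=13T_{max}/2$. Choose a spacing $\ell\in[T_{min},3T_{max}]$ and smooth complex envelopes $\psi_0,\psi_1,\psi_2$, with $|\psi_m|\le1$ and $\psi_m$ supported within distance $\rho$ of $t_*-m\ell$. These three windows are disjoint and lie in $(0,\Lambda)$. We add two rapidly oscillating pulses to a probe:
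\begin{equation}\label{stim}
u_\pm=\eta f+\eta\varepsilon\frac{d}{dt}\operatorname{Re}\Big[\psi_2(t)e^{it/\eta}\pm\psi_1(t)e^{-2it/\eta}\Big],\qquad h=\eta h_0 .
\end{equation}
Let $M\ge1$ bound $\|f\|$, $\|h_0\|$ and the $\|\psi_m'\|$. The stimuli have amplitude $O(\varepsilon+M\eta)$. From the two resulting firing rates we form the \emph{echo}
\[
\cE=\frac{2}{\varepsilon^2}\int\psi_0(t)e^{it/\eta}\,d(r_+-r_-)(t).
\]

\begin{proposition}\label{Pecho}
If $\varepsilon+M\eta$ is small, then
\begin{equation}\label{echo}
\cE=\sum_{k\ge1}\iint B_k(\beta)\,e^{iD(\sigma,\beta,k)}\prod_{m=0}^2\psi_m(\sigma-mkT)\,\frac{d\sigma\,d\mu}{T}+O\Big(\varepsilon+\frac{M^2\eta}{\varepsilon^2}\Big),
\end{equation}
where
\[
D(\sigma,\beta,k)=S_\beta(\sigma)-2S_\beta(\sigma-kT)+S_\beta(\sigma-2kT).
\]
For the probe alone, that is, for $\varepsilon=0$, and any $G$ of bounded variation vanishing for negative arguments,
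\begin{equation}\label{weak}
\|G*(z/\eta-z_0)\|\le CM^2\eta\operatorname{Var}_{[-1,\Lambda+1]}G .
\end{equation}
\end{proposition}

The proof is in Appendix C, and the idea is as follows. Because $K$ jumps, a fast pulse shifts the later spikes of a neuron by an amount that depends on the phase of the pulse when that neuron fired. The two pulses and the readout together produce the factor $e^{i(t_0-2t_1+t_2)/\eta}$, where $t_0,t_1,t_2$ are spikes of the same neuron with equally spaced scheduled times. The unknown phase and period cancel in this second difference. What remains is the displacement caused by the probe, magnified by $1/\eta$.

\section{Results}

\subsection{From the Network to the Single Neuron}

Consider a network whose distribution is supported in $\cB$, and let
\[
\cX=[t_*-\rho,t_*+\rho]\times\cB\times\{1,\dots,\lceil4T_{max}/T_{min}\rceil\}.
\]
This set contains every $(\sigma,\beta,k)$ that contributes to \eqref{echo}. Let $\cV$ be the real vector space of continuous functions on $\cX$ of the form
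\[
\Theta=\xi_1\sigma+\xi_2kT+D,
\]
where $D$ comes from an available probe. If only current stimuli are allowed, this means $h_0=0$.

Fix a smooth function $0\le\psi\le1$ that is positive exactly on $(-\rho,\rho)$, and take
\[
\psi_0=\psi(t-t_*)e^{i(\xi_1+\xi_2)t},\qquad \psi_1=\psi(t-t_*+\ell)e^{-i\xi_2t},\qquad \psi_2=\psi(t-t_*+2\ell).
\]
The main term of \eqref{echo} becomes
\begin{equation}\label{fourier}
\sum_k\iint e^{i\Theta}\,\Omega_\ell\,d\sigma\,d\mu,\qquad
\Omega_\ell=\frac{B_k}{T}\prod_{m=0}^2\psi\big(\sigma-t_*-m(kT-\ell)\big).
\end{equation}
From now on $\ell$ ranges over a fixed finite $\rho/4$-net of $[T_{min},3T_{max}]$. By Lemma~\ref{Ljump}, each $\beta$ has some $k\le3$ with $B_k\neq0$, and then $\Omega_\ell(t_*,\beta,k)\ne0$ for the $\ell$ nearest to $kT$. The continuous function $Q(\beta)=\sum_{\ell,k}\int\Omega_\ell^2\,d\sigma$ is therefore positive on $\cB$. For any continuous $\varphi$ on $\cB$,
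\begin{equation}\label{partition}
\int\varphi\,d\mu=\sum_{\ell,k}\iint\frac{\varphi\,\Omega_\ell}{Q}\,\Omega_\ell\,d\sigma\,d\mu .
\end{equation}

\begin{lemma}\label{Lred}
Suppose two networks have the same response to every sufficiently weak smooth current stimulus. Then they have the same $\bar s$ and $\chi$. Let $\cB$ be the union of their supports. Their distributions are equal if either
\begin{enumerate}
\item[(i)] the restriction of $H_\beta$ to $(0,6T_{max})$ determines $\beta\in\cB$; or
\item[(ii)] the responses agree for all sufficiently weak smooth pairs $(u,h)$, and the restrictions of $K_\beta$ and $L_\beta$ to $(0,6T_{max})$ determine $\beta\in\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
The zero stimulus gives $\bar s$, and \eqref{weak} gives $z_0$ for every available probe. Thus $\chi$, the functions $\Theta$ and the weights $\Omega_\ell$ are the same for both networks. Letting $\eta\to0$ and then $\varepsilon\to0$ shows that the integrals \eqref{fourier} agree.

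We claim that $\cV$ separates the points of $\cX$. Two points that it does not separate share $\sigma>6T_{max}$ and $kT$. In case (i),
\begin{equation}\label{second}
D=-\int_0^\sigma\big[H(\tau)-2H(\tau-kT)+H(\tau-2kT)\big]f(\sigma-\tau)\,d\tau .
\end{equation}
Since $f$ is arbitrary, the two brackets agree almost everywhere. Both kernels vanish for $\tau<0$, so induction in steps of length $kT$ shows that they agree on $(0,\sigma)$. In case (ii), we can prescribe $f$ and $z_0$ independently by solving \eqref{lin} for $h_0$. The same argument then applies to $K$ and to $L$. In either case the points share $\beta$, and hence $k$.

The span of the functions $e^{i\Theta}$ is an algebra that contains the constants, is closed under conjugation and separates points. By the Stone--Weierstrass theorem it is dense in $C(\cX)$. The right side of \eqref{partition} is therefore the same for both networks.
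\end{proof}

\subsection{Inversion Using the Applied Current}

\begin{theorem}\label{T1}
Let $b=0$, and fix $F$, $v_{reset}$ and $v_{peak}\ge e_r$. Suppose two networks of such neurons, in the sense of Section 2.2, have the same response on $[0,7T_{max}]$ to every sufficiently weak smooth current $u$, with $h=0$. Then they have the same joint distribution of $(I,g,w_{jump},a)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lred} it suffices to recover a neuron from $H$, with $\bar s$ and $\chi$ known. Since $L*\chi$ is continuous, $H$ has the same jumps as $K$. By Lemma~\ref{Ljump} their locations determine $T$. We therefore know $J_0=1/p,J_1,J_2$ and $J_3$.

\emph{The conductance.} From \eqref{adj} and \eqref{H},
\begin{equation}\label{slope}
pH'(0^+)=F'(v_{peak})-g\big[\bar s+(v_{peak}-e_r)\chi(0^+)\big].
\end{equation}
The bracket is positive, so $g$ is determined.

\emph{The adaptation jump.} Put $p_0=\bar v'(0)$ and $\gamma=e^{-aT}Z_1(0)>0$. As $b=0$, we have $Z_{j+1}=c_jZ_1$ with $c_0=1$, and $\bar w'(T)=e^{-aT}\bar w'(0)$. For $j\ge1$, equation \eqref{bc} gives
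\[
c_j=1-e^{-aT}Y_j(0)\bar w'(0)=1-e^{-aT}+\gamma p_0c_{j-1},\qquad J_j=c_j/p-c_{j-1}Z_1(0).
\]
Consequently
\begin{equation}\label{gen}
\sum_{j\ge0}J_jx^j=\frac{\Pi(x)}{(1-x)(1-\gamma p_0x)},\qquad \Pi(x)=\Big(\frac1p-Z_1(0)x\Big)(1-e^{-aT}x).
\end{equation}
The quadratic $\Pi$ has leading coefficient $\gamma$. If a second neuron, marked by tildes, has the same $J_0,\dots,J_3$, then the polynomial
\[
\Pi(x)(1-\tilde\gamma\tilde p_0x)-\tilde\Pi(x)(1-\gamma p_0x)
\]
has degree at most three and is $O(x^4)$. Its cubic coefficient $\gamma\tilde\gamma(p_0-\tilde p_0)$ must vanish, so $p_0$ is determined. We obtain $w_{jump}$ from
\begin{equation}\label{wj}
p_0-p=F(v_{reset})-F(v_{peak})+g\bar s(v_{peak}-v_{reset})-w_{jump}.
\end{equation}

\emph{The time constant and the current.} We have $\bar w(T-\tau)=w_{jump}e^{a\tau}/(e^{aT}-1)$. Thus $V(\tau)=\bar v(T-\tau)$ satisfies
\begin{equation}\label{back}
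-V'=p+F(V)-F(v_{peak})-g\bar s(V-v_{peak})-w_{jump}\frac{e^{a\tau}-1}{e^{aT}-1},
\end{equation}
with $V(0)=v_{peak}$ and $V(T)=v_{reset}$. The only unknown constant here is $a$. For $0<\tau<T$,
\[
\frac{\partial}{\partial a}\log\frac{e^{a\tau}-1}{e^{aT}-1}=\frac{\tau}{1-e^{-a\tau}}-\frac{T}{1-e^{-aT}}<0,
\]
because $x/(1-e^{-x})$ is increasing. For two different values of $a$, the difference of the solutions starts at zero and solves a scalar linear equation whose forcing has one strict sign. It cannot vanish at $T$. So $a$ is determined, and $I$ follows from $p=F(v_{peak})-\bar w(T)+I+g\bar s(e_r-v_{peak})$.
\end{proof}

For the peak of $30$ mV used in \cite{NC}, the condition $v_{peak}\ge e_r$ holds both for the usual excitatory reversal potential of $0$ mV and for inhibition.

\subsection{Inversion with Heterogeneity in Every Parameter}

\begin{theorem}\label{T2}
Suppose two networks in the sense of Section 2.2, with $g>0$ for every neuron, have the same response on $[0,7T_{max}]$ to every sufficiently weak smooth pair $(u,h)$. Then they have the same joint distribution of $(F,I,g,a,b,v_{reset},v_{peak},w_{jump})$.
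\end{theorem}

\begin{proof}
By Lemma~\ref{Lred} it suffices to recover a neuron from $K$ and $L$. Lemma~\ref{Ljump} gives $T$, and hence $Z_1$, $Z_2$ and $p=1/Z_1(T)$. Since $Z_1$ is analytic and not identically zero, the ratio $L/K$ gives $g(e_r-\bar v)$ on $[0,T]$. Its derivative at $T$ is $-gp$. This determines $g$, and then $\bar v$, $v_{reset}$ and $v_{peak}$.

Let $\Delta=Z_1Y_2-Z_2Y_1$. Equations \eqref{adj} and \eqref{bc}, with $Y_1(0)=-T_w$, give
\[
\Delta'=(a-A)\Delta,\qquad \Delta(T)=-T_w/p\neq0,\qquad Z_1Z_2'-Z_2Z_1'=-ab\,\Delta .
\]
The Wronskian in the last identity is known, and it vanishes exactly when $b=0$. Differentiating the voltage equation also gives
\begin{equation}\label{wprime}
\bar w'=A\bar v'-\bar v'' .
\end{equation}

If $b=0$, then $A=-Z_1'/Z_1$, so $\bar w'$ is known. It is nonzero because $w_{jump}>0$, and $a=-\bar w''/\bar w'$.

If $b\ne0$, the logarithmic derivative of the Wronskian gives $a-A(t)$. Since $Y_1(T)=0$, we also know $A(T)=-Z_1'(T)/Z_1(T)$. Hence $a$ and $A$ are known. The second equation of \eqref{adj} now determines $Y_1$, which is not identically zero, and the first determines $b$.

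In both cases \eqref{wprime} gives $\bar w=b\bar v-\bar w'/a$, and so $w_{jump}=\bar w(0)-\bar w(T)$. Finally,
\[
F(\bar v)+I=\bar v'+\bar w-g\bar s(e_r-\bar v)
\]
determines $F+I$ on $[v_{reset},v_{peak}]$, and by analyticity everywhere.
\end{proof}

\subsection{Stability and Finite Networks}

Uniqueness alone would allow the required precision to grow exponentially with the desired resolution. We now show that it grows only polynomially.

We return to the setting of Theorem~\ref{T1}. Fix a compact set $\cB\subset\mathbb R^4$ of values of $(I,g,w_{jump},a)$, and a compact interval of positive levels at which all these neurons are adapting and tonic. Let $\cN$ be the weakly compact set of networks supported in $\cB$ with $\bar s$ in this interval. Let $d_W$ denote the Wasserstein distance, that is, the supremum of $\int\varphi\,d(\mu-\tilde\mu)$ over $1$-Lipschitz functions $\varphi$.

\begin{theorem}\label{T3}
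For every sufficiently small $\delta>0$ there is a list of at most $C\delta^{-1/4}$ current stimuli, of amplitude at most $C\delta^{1/6}$, with the following property. If the responses of two networks in $\cN$ to each stimulus in the list differ by at most $\delta$ in $L^1(0,\Lambda)$, then
\[
d_W(\mu,\tilde\mu)\le C\delta^{1/51}.
\]
The list and the constant do not depend on the two networks.
\end{theorem}

\begin{proof}
\emph{Step 1: $\cV$ separates tangent vectors.} Fix a network, and hence $\bar s$ and $\chi$. Because $p>0$ and $\lambda\neq1$, the orbits depend smoothly on the parameters and the level. The functions in $\cV$ are therefore smooth on a five-dimensional neighbourhood of $\cX$. They separate the points of $\cX$, by the proofs of Lemma~\ref{Lred} and Theorem~\ref{T1}.

Suppose a directional derivative $\partial$ at a point of $\cX$ annihilates $\cV$. Then $\partial\sigma=\partial T=0$, so the jumps of $H$ do not move to first order. We may differentiate \eqref{second} without boundary terms, and we find as before that $\partial H=\partial K+\partial L*\chi$ vanishes on $(0,6T_{max})$. Its jumps give $\partial J_0=\dots=\partial J_3=0$. Its slope at zero gives $\partial g=0$, by \eqref{slope}.

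Differentiating \eqref{gen} shows that $(1-\gamma p_0x)\,\partial\Pi+x\Pi\,\partial(\gamma p_0)$ is $O(x^4)$. Its cubic coefficient is $\gamma^2\partial p_0$. Thus $\partial p_0=0$, and $\partial w_{jump}=0$ by \eqref{wj}. By \eqref{back}, $\partial V$ vanishes at $0$ and $T$ and solves a scalar linear equation forced by $\partial a$ times a function of one strict sign. Hence $\partial a=0$, and then $\partial I=0$. The direction is zero.

\emph{Step 2: finitely many probes suffice.} By compactness, finitely many elements of $\cV$ give an injective immersion of a neighbourhood of $\cX$. An injective immersion of an $n$-manifold into Euclidean space can be composed with a linear map to give one into $\mathbb R^{2n+1}$ \cite[Ch.~1, \S8]{GP}. We obtain
\[
\boldsymbol\Theta=(\Theta_1,\dots,\Theta_{11}),
\]
which is bi-Lipschitz on $\cX$.

Each $\Theta_j$ is specified by a triple $(\xi_1,\xi_2,f)$. For a fixed triple it depends continuously on the network in the $C^1$ norm, since $\bar K$, $\bar L$ and $\chi$ do so in $L^1$. The same eleven triples therefore work for all nearby networks. As $\cN$ is compact, finitely many sets of eleven triples serve every network, with uniform bi-Lipschitz constants. We rescale them so that all images lie in $[-1,1]^{11}$.

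\emph{Step 3: the stimuli.} Put
\[
\eta=\delta^{1/2},\qquad \varepsilon=\delta^{1/6},\qquad R=\delta^{-1/51}.
\]
The list contains the zero stimulus and the stimuli $\eta f$ for the probes of Step 2. It also contains the pairs \eqref{stim} for $\Theta=n\cdot\boldsymbol\Theta$, for each set of triples, each $\ell$, and each $n\in\mathbb Z^{11}$ with $|n|_\infty\le R$. Here $M\le CR$. The list has at most $CR^{11}\le C\delta^{-1/4}$ members, of the stated amplitude.

Take two networks as in the statement, and a set of triples that serves the first. Their levels differ by $O(\delta)$. So do their weights $\Omega_\ell$, and their kernels $K_\beta$, $L_\beta$ in $L^1$. By \eqref{weak} with $G=L_\beta$, their maps $\boldsymbol\Theta$ differ uniformly by $O(\eta+\delta/\eta)=O(\delta^{1/2})$. Since $s_{jump}r=\dot s+s/\tau_s$, integration by parts shows that their echoes differ by $O(\delta/(\eta\varepsilon^2))=O(\delta^{1/6})$. Using $\boldsymbol\Theta$ and $\Omega_\ell$ from the first network, Proposition~\ref{Pecho} gives
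\begin{equation}\label{coef}
\Big|\sum_k\iint e^{in\cdot\boldsymbol\Theta}\,\Omega_\ell\,d\sigma\,d(\mu-\tilde\mu)\Big|\le CR^2\delta^{1/6},\qquad |n|_\infty\le R .
\end{equation}

\emph{Step 4: Fourier inversion.} Let $\varphi$ be $1$-Lipschitz, normalized to vanish at a point of $\cB$. The function $\varphi\,\Omega_\ell/Q$ is bounded and Lipschitz on $\cX$, uniformly in $\varphi$ and the network. By Lipschitz extension and a cutoff, it equals $\varphi_\ell\circ\boldsymbol\Theta$ for a uniformly bounded and Lipschitz function $\varphi_\ell$ on $(\mathbb R/2\pi\mathbb Z)^{11}$.

Convolution with Jackson kernels approximates $\varphi_\ell$ within $C/R$ by a trigonometric polynomial of degree at most $R$ in each variable. By Parseval's identity and the Cauchy--Schwarz inequality, the absolute values of its coefficients sum to at most $CR^{11/2}$. Now \eqref{partition} and \eqref{coef} give
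\[
\Big|\int\varphi\,d(\mu-\tilde\mu)\Big|\le C\big(R^{-1}+R^{15/2}\delta^{1/6}\big)\le C\delta^{1/51}. \qedhere
\]
\end{proof}

The same estimate handles the fluctuations of a finite network.

\begin{corollary}
Draw $N$ neurons independently from a network $(\mu,\bar s)\in\cN$, with $N$ large. Record $s_N$ once for each of the $O(N^{1/12})$ stimuli in the list for $\delta=N^{-1/3}$, starting each trial as in Lemma~\ref{Lnet}. With probability at least $1-CN^{-1/4}$, some network in $\cN$ fits every recording within $\delta/2$ in $L^1$, and the distribution $\hat\mu$ of any such network satisfies
\[
d_W(\hat\mu,\mu)\le CN^{-1/153}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{Lnet}, the true network fails to fit a given trial with probability $O(N^{-1/3})$. Take a union bound over the trials and apply Theorem~\ref{T3}.
\end{proof}

\section{Discussion}

For noise-free asynchronous networks of adapting tonic neurons, with parameters in a compact set, we have shown that the dimensional obstruction noted in \cite{NC} disappears once weak transients are observed. Some information beyond the mean-field steady states used there is needed. For $b=0$, those steady states depend on $w_{jump}$ and $a$ only through their ratio. The echo separates the two, and also recovers the correlations between parameters. Each echo gives one value of a weighted characteristic function, and the choice of probe supplies as many independent directions as are required.

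The length of the observation window in Theorem~\ref{T2} cannot be reduced below one interspike interval. To see this, take an adapting tonic neuron and move its reset point slightly forward or backward along its own trajectory, adjusting $v_{reset}$ and $w_{jump}$ so that the orbit closes. Mix the two new neurons in the proportion that preserves the mean of $1/T$. On any window shorter than all three periods, and for sufficiently weak stimuli, no neuron fires twice. The reset then plays no role, and the mixture has exactly the response of the original homogeneous network.

The results have several limitations. Every neuron must fire tonically, so the normal distributions of \cite{NC} have to be truncated to the tonic region. Neurons at a stable rest state contribute nothing to the firing rate under sufficiently weak stimuli, and networks that start in a bursting state are not covered. Stability is proved only for the four parameter family. The exponent $1/51$ has not been optimized and should not be read as a practical error estimate. Finally, fine resolution requires high frequencies, at which the instantaneous reset and the absence of noise are idealizations. We expect spike time jitter to limit the useful frequency, and we leave the resulting limit on resolution for future work.

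\appendix
\section*{Appendix A: Computing the Perturbed Spike Times}

Here $u$ and $z$ are prescribed measurable inputs, extended by zero outside $[0,\Lambda]$. The point of the next lemma is that its error depends on $q$, which is much smaller than $u$ for a fast pulse.

\begin{lemma}\label{Lspike}
Let $\|u\|$, $\|z\|$ and $\|\tilde z\|$ be small, and put $\kappa=\|q\|+\|z\|$. Let $\Phi$ and $\tilde\Phi$ correspond to $(u,z)$ and $(u,\tilde z)$. For $0<\sigma\le\Lambda+1$,
\begin{align}
\Phi(\sigma)-\sigma&=-(K*u+L*z)(\sigma)-\sum_{j\ge0}J_j\big[q(\Phi(\sigma-jT))-q(\sigma-jT)\big]+O(\kappa^2),\label{A1}\\
|\Phi(\sigma)-\tilde\Phi(\sigma)|&\le C\int_0^{\min(\Phi(\sigma),\tilde\Phi(\sigma))}|z-\tilde z|,\label{A2}\\
|\Phi(\sigma)-\sigma|&\le C\Big(\|q\|+\int_0^{\min(\sigma,\Phi(\sigma))}|z|\Big).\label{A3}
\end{align}
\end{lemma}

\begin{proof}
Follow one neuron, with consecutive scheduled times $\sigma_k$ and actual times $t_k$. Put $d_k=t_k-\sigma_k$ and $\omega_k=w(t_k^+)-\bar w(0)$. Both vanish when $\sigma_k\le0$, and only a bounded number of further spikes is involved. Suppose inductively that both are $O(\kappa)$.

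Continue the actual and periodic trajectories slightly beyond the next spike without resetting them, and set
\[
\xi(t)=v(t_k+t)-q(t_k+t)-\bar v(t),\qquad \omega(t)=w(t_k+t)-\bar w(t).
\]
Subtracting $q$ removes $u$ from the equations. By Gronwall's inequality, $\xi$, $\omega$ and their derivatives are $O(\kappa)$. With $q$ and $z$ evaluated at $t_k+t$,
\[
\xi'=A(\xi+q)-\omega+g(e_r-\bar v)z+O(\kappa^2),\qquad \omega'=ab(\xi+q)-a\omega,
\]
where $\xi(0)=-q(t_k)$ and $\omega(0)=\omega_k$. The voltage stays within $O(\kappa)$ of $\bar v$, and near $t=T$ its derivative is $\bar v'+u+O(\kappa)\ge p/2$. So the next spike is transversal and $d_{k+1}-d_k=O(\kappa)$. Expanding at $T$ gives
\[
p(d_{k+1}-d_k)=-\xi(T)-q(t_{k+1})+O(\kappa^2),\qquad
\omega_{k+1}=\omega(T)+\bar w'(T)(d_{k+1}-d_k)+O(\kappa^2).
\]
This completes the induction.

By variation of constants, $\xi(T)$ and $\omega(T)$ are, up to $O(\kappa^2)$, linear in $\omega_k$, in $q(t_k)$, and in integrals of $q(t_k+t)$ and $z(t_k+t)$ against $C^1$ kernels on $[0,T]$. Replacing $t_k$ by $\sigma_k$ in these integrals costs $O(\kappa^2)$, as one sees by shifting the kernels. Thus $(d_k,\omega_k)$ obeys a linear recursion, up to $O(\kappa^2)$, forced by the shifted integrals and by the values $q(t_k)$.

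If each $q(t_k)$ is replaced by $q(\sigma_k)$, this recursion is the linearized problem, with solution $d_k=-(K*u+L*z)(\sigma_k)$. Integration by parts gives
\begin{equation}\label{parts}
(K*u)(\sigma)=\sum_{j\ge0}J_jq(\sigma-jT)+(K'*q)(\sigma),
\end{equation}
where $K'$ is the piecewise derivative. Hence the value of $q$ at spike $k-j$ enters $d_k$ with coefficient $-J_j$. Restoring the values $q(t_k)$ proves \eqref{A1}.

For \eqref{A2}, suppose that at the time $t=\max(t_k,\tilde t_k)$ the two states differ by at most $C\int_0^t|z-\tilde z|$. Gronwall's inequality preserves a bound of this form until one of the neurons next fires. The other is then within that distance of the peak and has speed at least $p/2$. This gives \eqref{A2} for that spike. The vector fields are bounded, so after both resets the states again differ by the same order, and the induction continues.

Finally, take $\tilde z=0$. Then $\tilde\Phi(\sigma)-\sigma=O(\|q\|)$, and \eqref{A3} follows from \eqref{A2}.
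\end{proof}

\section*{Appendix B: Solving for the Synaptic Variable}

We prove Lemma~\ref{Lnet}. Given $s$ near $\bar s$, compute $\Phi$ with $z=s-\bar s+h$ and put
\[
\Gamma s(t)=\bar se^{-t/\tau_s}+\iint_{\sigma>0}E(t-\Phi_\beta(\sigma))\,\frac{d\sigma\,d\mu}{T}.
\]
Fixed points of $\Gamma$ are the solutions of \eqref{net}. Replacing $\Phi_\beta(\sigma)$ by $\sigma$ gives $\bar s$. If both $\sigma$ and $\Phi(\sigma)$ are at most $t$, this replacement changes the integrand by at most $C|\Phi(\sigma)-\sigma|$. If exactly one is, the change is bounded and $|\sigma-t|\le|\Phi(\sigma)-\sigma|$. By \eqref{A3},
\begin{equation}\label{B1}
|\Gamma s(t)-\bar s|\le C_1\Big(\|q\|+\|h\|+\int_0^t|s-\bar s|\Big).
\end{equation}
Hence, for small $\varepsilon_1$ and $\|q\|+\|h\|\le\varepsilon_1/2$, the map $\Gamma$ preserves the set of measurable $s$ with $|s(t)-\bar s|\le C_1\varepsilon_1e^{C_1t}$. This set is complete in the norm $\|s\|_\theta=\int_0^\Lambda e^{-\theta t}|s|\,dt$.

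Since $E$ has bounded variation, moving one spike from $\Phi$ to $\tilde\Phi$ changes its pulse by at most $Ce^{-\theta m}|\Phi-\tilde\Phi|$ in this norm, where $m=\min(\Phi,\tilde\Phi)=\sigma+O(\varepsilon_1)$. By \eqref{A2} and Fubini's theorem,
\begin{equation}\label{B2}
\|\Gamma s-\Gamma\tilde s\|_\theta\le C\|s-\tilde s\|_\theta\,\sup_t\iint_{m\ge t}e^{-\theta(m-t)}\frac{d\sigma\,d\mu}{T}\le C(\varepsilon_1+\theta^{-1})\|s-\tilde s\|_\theta .
\end{equation}
Choose $\varepsilon_1$ and $\theta$ so that the factor is at most $1/4$. There is then a unique fixed point, and Gronwall's inequality applied to \eqref{B1} gives the stated bound.

For $N$ neurons, define $\Gamma_N$ by replacing $d\sigma\,d\mu/T$ with the empirical measure of scheduled spikes. Fix a small $\varepsilon_2$. With probability $1-O(1/N)$, the average number of spikes scheduled in $(0,t]$ is within $\varepsilon_2$ of its mean for every $t\le\Lambda+1$. This follows from Chebyshev's inequality at finitely many times and monotonicity.

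On this event, integrals of functions of $\sigma$ with bounded variation change by $O(\varepsilon_2)$. So \eqref{B1} and \eqref{B2} hold for $\Gamma_N$ with an additional $C\varepsilon_2$ in their parentheses. Thus $\Gamma_N$ preserves the same set and contracts by a factor $1/2$. Its fixed point is the trajectory $s_N$, and
\[
\|s_N-s\|_\theta\le2\|\Gamma_Ns-s\|_\theta .
\]
For each $t$, $\Gamma_Ns(t)$ is an average of $N$ independent bounded variables with mean $s(t)$. Hence $\mathbb E\|\Gamma_Ns-s\|_\theta^2\le C/N$, and Chebyshev's inequality finishes the proof. \hfill$\square$

\section*{Appendix C: Computing the Echo}

We prove Proposition~\ref{Pecho}. We use repeatedly that, for a compactly supported $G$ of bounded variation and an integer $n\ne0$,
\begin{equation}\label{osc}
\Big|\int G(\sigma)e^{in\sigma/\eta}\,d\sigma\Big|\le\eta\operatorname{Var}G .
\end{equation}
The kernels $K$, $K'$ and $L$ have uniformly bounded variation on bounded intervals.

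\medskip\noindent\emph{The spike times.} Fix a sign in \eqref{stim}. By Lemma~\ref{Lnet}, $\kappa=\|q\|+\|z\|=O(M\eta)$. Put
\[
S^\eta_\beta=-K_\beta*f-L_\beta*z/\eta,\qquad x(\sigma)=\sigma/\eta+S^\eta_\beta(\sigma),\qquad
P(t,y)=\operatorname{Re}\big[\psi_2(t)e^{iy}\pm\psi_1(t)e^{-2iy}\big].
\]
The function $S^\eta_\beta$ has Lipschitz constant $O(M)$. In this appendix we write $\sigma_j=\sigma-jT$.

Insert $q=\eta\int_0^tf+\eta\varepsilon P(t,t/\eta)$ into \eqref{A1}. The first part of $q$ contributes $O(M^2\eta^2)$ to the sum in \eqref{A1}. For the second part use \eqref{parts}, whose last term is $O(M\eta^2)$ by \eqref{osc}. Evaluating the envelopes at $\sigma_j$ instead of $\Phi(\sigma_j)$ costs a further $O(M^2\eta^2)$. Therefore
\begin{equation}\label{C1}
\Phi(\sigma)/\eta=x(\sigma)-\varepsilon\sum_{j\ge0}J_jP\big(\sigma_j,\Phi(\sigma_j)/\eta\big)+O(M^2\eta).
\end{equation}
Write $P_j$ and $P_j'$ for $P$ and $\partial_yP$ at $(\sigma_j,x(\sigma_j))$.

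\medskip\noindent\emph{The feedback.} Let $G$ be as in the proposition, and put $d_\beta(\sigma)=\Phi_\beta(\sigma)-\sigma$. By \eqref{net},
\[
G*(s-\bar s)(t)=\iint\big[(G*E)(t-\sigma-d_\beta(\sigma))-(G*E)(t-\sigma)\big]\frac{d\sigma\,d\mu}{T}.
\]
The derivative $G*E'$ has bounded variation. The error in linearizing the integrand is at most $C\kappa$ times its variation on an interval of length $C\kappa$ about $t-\sigma$. After integration this error is $O(\kappa^2)$. By \eqref{C1},
\[
d_\beta/\eta=S^\eta_\beta-\varepsilon\sum_jJ_jP_j+O(\varepsilon^2+M^2\eta).
\]
By \eqref{osc}, each $P_j$ contributes $O(M\eta)$ when integrated against $G*E'$. Hence
\[
G*z/\eta=G*h_0-G*E'*\int S_\beta^\eta\,\frac{d\mu}{T}+O(\varepsilon^2+M^2\eta).
\]
By \eqref{lin}, $z_0$ and $S_\beta$ satisfy the same identity with no error. Subtract the two and take $G=L_\beta$. Gronwall's inequality gives
\begin{equation}\label{C2}
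\sup_\beta\|S^\eta_\beta-S_\beta\|=O(\varepsilon^2+M^2\eta).
\end{equation}
Returning to general $G$, with $\varepsilon=0$, proves \eqref{weak}.

\medskip\noindent\emph{The resonant terms.} Substituting \eqref{C1} into itself and expanding the exponential gives
\begin{equation}\label{C3}
e^{i\Phi(\sigma)/\eta}=e^{ix(\sigma)}\Big[1-i\varepsilon\sum_jJ_jP_j+i\varepsilon^2\sum_{j,m\ge0}J_jJ_mP_j'P_{j+m}-\frac{\varepsilon^2}{2}\Big(\sum_jJ_jP_j\Big)^2\Big]+O(\varepsilon^3+M^2\eta).
\end{equation}
Up to $O(M^2\eta)$, the quantity $\int\psi_0e^{it/\eta}dr_\pm$ is the integral of \eqref{C3} against $\psi_0(\sigma)\,d\sigma\,d\mu/T$. Write each $P_j$ as a sum of exponentials. For fixed $\beta$, every resulting term is $e^{in\sigma/\eta}$ times a function of variation $O(M)$, for some integer $n$. By \eqref{osc}, the terms with $n\neq0$ contribute $O(M\eta)$.

The readout has frequency $1$, and the pulses supply the frequencies $\pm1$ and $\pm2$. At order $\varepsilon$, the only terms with $n=0$ come from the complex conjugate of the $\psi_2$ pulse. By \eqref{C2} they are the same for both signs, up to $O(\varepsilon^3+M^2\eta)$, and so cancel in $r_+-r_-$.

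At order $\varepsilon^2$, a term with $n=0$ must contain one factor $\psi_1(\sigma_k)e^{-2ix(\sigma_k)}$ and one factor $\psi_2(\sigma_{k'})e^{ix(\sigma_{k'})}$. The supports of the envelopes force $k\ge1$ and
\[
|2k-k'|\,T=|\sigma-2\sigma_k+\sigma_{k'}|\le4\rho<T,
\]
so $k'=2k$. In the double sum of \eqref{C3} this requires $j=m=k$, and the coefficient is $\pm\varepsilon^2J_k^2/2$. In the squared sum the coefficient is $\mp\varepsilon^2J_kJ_{2k}/4$. Together these give the integrand
\[
\pm\frac{\varepsilon^2}{4}\,B_k\,\psi_0(\sigma)\psi_1(\sigma_k)\psi_2(\sigma_{2k})\,e^{i[x(\sigma)-2x(\sigma_k)+x(\sigma_{2k})]}.
\]
The scheduled times cancel in the exponent. By \eqref{C2}, what remains is $D(\sigma,\beta,k)+O(\varepsilon^2+M^2\eta)$. Subtracting the two signs and multiplying by $2/\varepsilon^2$ proves \eqref{echo}. \hfill$\square$

\end{document}
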